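# How many trips does the perturbed utility route choice model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy with which the flows of the perturbed utility route choice (PURC) model can be predicted from $N$ independent trips. Suppose the model is correctly specified with $K$ parameters, observed and predicted trips have length at most $\ell$, and the curvature of each link perturbation is at most the link length. We construct an estimator whose length-weighted prediction error is $O(K\ell/N)$, uniformly over networks and attribute distributions, and we prove a matching lower bound. The microPURC estimator can miss this rate by a factor proportional to the number of links. Least squares and Fenchel–Young estimation have no guarantee that is uniform over networks either. Finally, the length weights cannot be dropped. When $K\ge2$ and routes are restricted only through their mean, every method needs $\Omega(K\log^2 m)$ trips, in the worst case, to predict the flow on one given link out of $m$.

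## 1 Introduction

This paper asks whether the number of trips needed to estimate the PURC model (Fosgerau et al., 2022) must grow with the network. The question arises from the microPURC estimator of Fosgerau, Nielsen, Rasmussen and Yao (2026), henceforth FNRY. Their theory holds the network fixed and lets the sample grow. Their application has 98,503 links and 18,019 trips, and they assess it by out-of-sample residual variance. Asymptotic normality does not say what accuracy is attainable in such a setting.

In the PURC model, a traveler facing link costs $Z\beta$ selects the unit flow $x$ that minimizes $x^\top Z\beta+F(x)$, where $F$ is a convex perturbation. The analyst sees one route $y$ and assumes only that its conditional mean is the optimal flow. We measure prediction error by the Bregman divergence of $F$. For the quadratic perturbation, this is half the sum of squared errors in link flows, weighted by link length.

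We obtain three conclusions.

1. **The minimax error is of order $\ell\min\{1,K/N\}$** (Theorems 1 and 2). The upper bound requires that observed and predicted trip lengths be at most $\ell$ and that perturbation curvature be at most link length. It requires no rank condition, no moments of $Z$ and no stability of active sets. The constant is large but absolute, and there is no logarithmic factor.

2. **Existing estimators do not attain this rate** (Theorem 3). With one parameter, splitting two roads into short links makes the asymptotic error of microPURC grow linearly in the number of links, although the model is unchanged. With three parameters and $e^{O(N\log N)}$ links, microPURC, least squares and Fenchel–Young estimation can all have error of order $\ell$.

3. **For the flow on a single link, dependence on the network is unavoidable** (Theorem 4). For $K\ge2$, there are networks with $m$ links on which every method needs $\Omega(K\log^2m)$ trips. The construction uses a very short link and non-Markovian route distributions, both of which FNRY's assumptions allow.

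All our examples use the quadratic perturbation and satisfy every regularity condition of FNRY.

The obstacle to the upper bound is the sparsity of PURC flows. The parameter space can be cut by an enormous number of boundaries at which new routes become active. An estimate may fit the sample well and still lie just beyond a boundary for almost every new trip.

We deal with this by replacing the minimizer of a convex criterion with a geometric center, its Santaló point. Each trip can then be given a leverage, and the leverages sum to at most $K$, as in linear regression. We show that leverage controls the effect of deleting a trip, however many boundaries that trip contributes.

### 1.1 Literature review

**Estimation of perturbed utility models.** Fosgerau et al. (2022) estimate PURC by regression on aggregate flows. FNRY treat individual trips and prove asymptotic normality under a rank condition and locally constant active sets. The convex loss we start from is due to Blondel et al. (2020); see also Fosgerau and Sørensen (2026). Lin et al. (2026) prove consistency and asymptotic normality of its minimizer in discrete choice. These asymptotic results concern a fixed distribution. We know of no earlier bound for PURC that is uniform over networks and attributes.

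**Distribution-free prediction.** Forster and Warmuth (2002) obtain the rate $K/N$ in linear regression with bounded responses, using leverages and a leave-one-out argument. We follow that plan. For noiseless linear multiclass prediction, Daniely and Shalev-Shwartz (2014) give bounds free of the number of classes and show that empirical risk minimization can do worse. PURC choices are noisy, so their result does not apply. One of our examples borrows from them, and from Feldman (2016), the idea of a minimizer that identifies the sample. We also exploit the gap between a convex loss and the prediction loss, as do van der Hoeven (2020) and Sakaue et al. (2024), whose bounds depend on the norms of parameters and attributes.

**Convex geometry.** The Santaló point of a function was introduced by Artstein-Avidan et al. (2004). The criterion defining it is a functional version of the universal barrier of Nesterov and Nemirovskii (1994). It is related to the volumetric barrier of Vaidya (1996), which Jézéquel et al. (2022) use for online portfolio selection. The steps we believe to be new are the leverage inequality and its stability consequences, Lemmas 2–4.

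**Parametric shortest paths.** Theorem 4 uses the lower bound of Carstensen (1983) on the number of breakpoints of a parametric shortest path problem; see also Mulmuley and Shah (2001). Our contribution is a network in which those breakpoints redirect nearly all traffic while remaining almost invisible in observed routes.

### 1.2 Layout

Section 2 states the model. Section 3 defines the estimator and gives the minimax rate. Section 4 treats existing estimators, and Section 5 treats single links. Section 6 concludes. All proofs are in the appendix.

## 2 Model setup

The network has link set $\mathcal L$, node-link incidence matrix $A$ and link lengths $l_e>0$. We allow parallel links, which can be removed from our examples by halving every link. Write $L=\operatorname{diag}(l)$ and $\|x\|_L^2=x^\top Lx$.

A trip is a triple $(y,Z,b)$. The vector $b$ equals $-1$ at the origin, $1$ at the destination and $0$ elsewhere. The matrix $Z\in\mathbb R^{\mathcal L\times K}$ holds link attributes, and $y\in\{0,1\}^{\mathcal L}$ indicates the chosen route. With $X_b=\{x\in[0,1]^{\mathcal L}:Ax=b\}$, the optimal flow is
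$$
\hat x(c,b)=\operatorname*{argmin}_{x\in X_b}\{c^\top x+F(x)\},\qquad F(x)=\sum_eF_e(x_e).
$$
Each $F_e$ is twice continuously differentiable, with $F_e(0)=F_e'(0)=0$ and $F_e''>0$. At positive costs, optimal flows are acyclic and the constraint $x\le1$ is redundant, so this is the model of FNRY. The parameter space $\Theta\subset\mathbb R^K$ is compact and convex with nonempty interior.

Let $D(x,x')=F(x)-F(x')-\nabla F(x')^\top(x-x')$. Direct expansion gives
$$
D(y,x')=D(y,x)+D(x,x')+(\nabla F(x)-\nabla F(x'))^\top(y-x).\tag{1}
$$
Define $RV_F(\beta)=\mathbb E\,D(y,\hat x(Z\beta,b))$. Under the moment condition
$$
\mathbb E[y\mid Z,b]=x_0:=\hat x(Z\beta_0,b),\tag{2}
$$
identity (1) shows that the *prediction error* satisfies
$$
\mathcal E(\beta):=RV_F(\beta)-RV_F(\beta_0)=\mathbb E\,D(x_0,\hat x(Z\beta,b)).
$$
For the quadratic perturbation $F(x)=\frac12\|x\|_L^2$, we have $\mathcal E(\beta)=\frac12\mathbb E\|\hat x(Z\beta,b)-x_0\|_L^2$. This is invariant to link splitting, as the model is. FNRY use the unweighted residual variance $RV(\beta)=\mathbb E\|y-\hat x(Z\beta,b)\|^2$, to which we return in Section 5.

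### 2.1 Optimizing behavior

The Fenchel–Young loss of a trip is the amount by which the perturbed cost of its route exceeds the optimum:
$$
f(\beta)=\max_{x\in X_b}\{(y-x)^\top Z\beta+F(y)-F(x)\}.\tag{3}
$$
It is nonnegative and convex. Since the maximizer $\hat x=\hat x(Z\beta,b)$ is unique, it is differentiable with gradient $Z^\top(y-\hat x)$. It splits as
$$
f(\beta)=D(y,\hat x)+r(\beta),\qquad r(\beta)=(Z\beta+\nabla F(\hat x))^\top(y-\hat x).\tag{4}
$$

We call $r$ the *slack* of the route. Optimality of $\hat x$ gives $r\ge0$. At positive costs, the first-order condition gives $r=0$ whenever the route uses only active links. Under (2), $r(\beta_0)$ has conditional mean zero, and so $r(\beta_0)=0$ almost surely.

## 3 Estimation

**Assumption 1.**

a) The trips $(y^n,Z^n,b^n)$, $n=1,\dots,N$, are independent copies of $(y,Z,b)$.

b) Condition (2) holds for some $\beta_0\in\Theta$.

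c) $F_e''\le l_e$ on $[0,1]$ for every link $e$.

d) For a known $\ell$, almost surely, $l^\top y\le\ell$ and $l^\top\hat x(Z\beta,b)\le\ell$ for all $\beta\in\Theta$.

Item b) does not require $\beta_0$ to be identified. Item c) covers the quadratic perturbation and the entropic perturbation $l_e[(1+x_e)\ln(1+x_e)-x_e]$.

Item d) fixes the scale of the loss. It holds, for example, if no simple route between the origin and the destination is longer than $\ell$. Alternatively, suppose costs per unit length lie in $[\underline c,\bar c]$ throughout $\Theta$, with $\underline c>0$. Comparing the perturbed costs of $\hat x$ and $y$ then gives $\underline c\,l^\top\hat x\le(\bar c+\frac12)\,l^\top y$, so it is enough to bound observed lengths.

For a convex differentiable function $V:\mathbb R^K\to\mathbb R$, define
$$
V^*(a)=\max_{\beta\in\Theta}\{a^\top\beta-V(\beta)\},\qquad
\Lambda_V(\beta)=\ln\int_{\mathbb R^K}e^{a^\top\beta-V^*(a)}\,da .
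$$
Maximizing the exponent over $a$ would return $V(\beta)$ on $\Theta$. Integrating instead adds a penalty for being close to places where $V$ bends sharply.

The *Santaló point* $s(V)$ is the minimizer of $\Lambda_V$ over $\Theta$. With $f_n$ denoting the loss of trip $n$, our estimator is
$$
\hat\beta=s\Big(\frac\eta\ell\sum_{n=1}^Nf_n\Big),\qquad\eta=2^{-10}.\tag{5}
$$

The first lemma shows that the estimator is well defined and gives up little in-sample fit. Its inequality is a form of that of Fradelizi (1997).

**Lemma 1.** *The function $\Lambda_V$ has a unique minimizer $s(V)$, which is interior to $\Theta$. Moreover, $V(s(V))\le\min_\Theta V+K$.*

The second lemma supplies the leverages $1-e^{-\delta_n}$.

**Lemma 2.** *Let $V=\sum_nh_n$ be a finite sum of nonnegative convex differentiable functions, and let $s\in\operatorname{int}\Theta$. Put $\delta_n=\Lambda_V(s)-\Lambda_{V-h_n}(s)-h_n(s)$. Then*
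$$
\sum_n(1-e^{-\delta_n})\le K .
$$

The third bounds the residual of a trip that has been left out of the estimation.

**Lemma 3.** *Suppose Assumption 1 c) and d) hold. In Lemma 2, take $h_n=\eta f_n/\ell$ and $s=s(V)$, and put $s_n=s(V-h_n)$. Then*
$$
D\big(y^n,\hat x(Z^ns_n,b^n)\big)\le f_n(s)+26{,}000\,\ell\,(1-e^{-\delta_n}).
$$

Summing over trips leads to the upper bound.

**Theorem 1.** *Let $C=30{,}000$. Under Assumption 1 a), c) and d),*
$$
\mathbb E\,RV_F(\hat\beta)\le\inf_{\beta\in\Theta}\{RV_F(\beta)+\mathbb E\,r(\beta)\}+\frac{CK\ell}{N+1}.
$$
*If b) also holds, then*
$$
\mathbb E\,\mathcal E(\hat\beta)\le\frac{CK\ell}{N+1}.
$$

The first inequality allows misspecification, at the price of the expected slack of observed routes.

Up to an irrelevant constant, the routes enter (5) only through the $K$ totals $\sum_nZ^{n\top}y^n$, such as total distance and total time. Given each trip's attributes, origin and destination, these totals therefore suffice for the rate in Theorem 1.

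### 3.1 A matching lower bound

Call an instance *regular* if it has the quadratic perturbation, finitely many values of $(Z,b)$, and satisfies both our Assumption 1 and Assumption 1 of FNRY. For such instances, their additional requirements are these:

- $\beta_0$ is unique and interior, and it gives positive costs.
- The active sets are constant in a neighborhood of $\beta_0$.
- $\mathbb E[Z^\top\hat PZ]$ is nonsingular, where $\hat P$ is the orthogonal projection onto the circulations supported on active links.

A *predictor* is any rule that maps the sample and a new $(Z,b)$ to a vector $\check x\in\mathbb R^{\mathcal L}$.

**Theorem 2.** *For all $K,N\ge1$ and $\ell>0$, there is a finite family of regular instances on a two-link network such that every predictor satisfies*
$$
\tfrac12\,\mathbb E\|\check x-x_0\|_L^2\ge\frac{\ell}{150}\min\Big\{1,\frac KN\Big\}
$$
*in at least one of them.*

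Assumption 1 implies $\mathcal E\le\ell$. The minimax error over instances satisfying it is thus of order $\ell\min\{1,K/N\}$. Up to an absolute constant, no network is harder than two parallel links.

## 4 Comparison with alternative estimators

Let $\mathbb E_N$ denote the sample average and $RV_N$ the sample version of $RV$. Over $\Theta$, the *direct-RV* estimator minimizes $RV_N$, and the *Fenchel–Young* estimator minimizes $\mathbb E_Nf$. The *microPURC* estimator $\tilde\beta$ minimizes $RV_N$ among the fixed points of a map $\Phi_N$. For the quadratic perturbation, this map is
$$
\begin{aligned}
\Phi_N(\beta)&=-\mathbb E_N[Z^\top\hat PZ]^{-1}\,\mathbb E_N[Z^\top\hat PLy]\\
&=\beta-\mathbb E_N[Z^\top\hat PZ]^{-1}\,\mathbb E_N[Z^\top\hat PL(y-\hat x)],
\end{aligned}\tag{6}
$$
with $\hat P$ and $\hat x$ evaluated at $\beta$. If there is no fixed point, $\tilde\beta$ may be chosen arbitrarily.

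Routes are *Markovian* if the traveler leaves each node along a link drawn in proportion to its flow, as in FNRY's simulations.

**Theorem 3.** *There are regular instances with Markovian routes that have the following properties.*

*a) For each $m\ge1$, an instance with $K=1$, $\ell=2$ and $|\mathcal L|=2m+2$ satisfies*
$$
\liminf_{N\to\infty}N\,\mathbb E\,\mathcal E(\tilde\beta)\ge\frac{|\mathcal L|\,\ell}{64}.
$$

*b) For each $N\ge50$, there is an instance with $K=3$, $\ell=4$ and $e^{O(N\log N)}$ links of unit length in which, with probability at least $1-49/N$, the three estimators are unique, coincide, and have prediction error at least $\ell/10$.*

Part a) arises because the Euclidean projection $\hat P$ gives less weight to a road that is coded with more links. Part b) shows that neither equal lengths, convexity nor global optimization is enough to obtain Theorem 1. Its networks are very large, and it does not show that these estimators perform poorly on actual roads.

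## 5 Predicting the flow on a single link

For the quadratic perturbation, Theorem 1 bounds the mean squared error on link $e$ by $2CK\ell/(l_eN)$. This says little about a short link, such as a toll point. The next theorem shows that no bound depending only on $K$ and $N$ can replace it.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and all $K\ge2$. There are a network with at most $m$ links, a link $e^*$, and a finite family of regular instances with a common distribution of $(Z,b)$, such that if*
$$
N\le cK\log^2m,
$$
*then every predictor has $\mathbb E(\check x_{e^*}-x_{0,e^*})^2\ge1/12$ in at least one instance.*

Now split $e^*$ into $m$ links. The unweighted excess residual variance $\mathbb E\|\check x-x_0\|^2$ becomes at least $|\mathcal L|/24$, a constant fraction of the trivial bound $|\mathcal L|$. So Theorem 1 has no analogue for FNRY's unweighted criterion, even with $\ell$ replaced by the number of links.

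**Intuition.** The network is a chain of stages. In each stage, a thin stream of traffic solves a parametric shortest path problem. Its solution determines whether a second stream of the same size is diverted through $e^*$. The diverted streams add up to almost all the traffic. The thin streams, however, can be joined into one long route that is rarely observed. Condition (2) permits this decomposition, and under it a typical trip reveals only one bit about $\beta_0$.

## 6 Concluding remarks

Under Assumption 1, order $K/\varepsilon$ trips suffice for a length-weighted error of $\varepsilon\ell$ on any network, and this order cannot be improved. For individual links, the worst-case requirement grows with the network.

Three questions remain. The first is practical. Estimator (5) solves a convex problem in $K$ variables, but the objective is an integral and our constant is large. We have not implemented it and claim no advantage at the sample sizes of current applications. The second is whether Theorem 4 holds when routes are known to be Markovian. The third is whether its factor $\log^2m$ is sharp.

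## A Appendix

### A.1 Index of notation

| Symbol | Meaning |
|---|---|
| $l$, $L$, $\ell$ | Link lengths, their diagonal matrix, bound on trip length |
| $D$, $\mathcal E$ | Bregman divergence of $F$, prediction error |
| $f$, $r$ | Fenchel–Young loss and slack of a trip |
| $V^*$, $\Lambda_V$, $s(V)$ | Conjugate over $\Theta$, log-integral, Santaló point |
| $p_{V,\beta}$ | The density $a\mapsto\exp(a^\top\beta-V^*(a)-\Lambda_V(\beta))$ |
| $1-e^{-\delta_n}$ | Leverage of trip $n$ |
| $\hat\beta$, $\tilde\beta$ | Estimator (5), microPURC estimator |

### A.2 The Santaló point

The densities $p_{V,\beta}$ are log-concave, and hence so are their one-dimensional marginals. We use two facts about a real log-concave random variable $\zeta$ with standard deviation $\tau$.

- **(F1)** Its density is at most $1/\tau$ (Lovász and Vempala, 2007, Lemma 5.5).
- **(F2)** $|\mathbb E(\zeta-\mathbb E\zeta)^3|\le2\tau^3$ (Bubeck and Eldan, 2015, Lemma 2).

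**Proof of Lemma 1.** If the ball of radius $\rho$ about $\beta$ lies in $\Theta$, then $V^*(a)-a^\top\beta\ge\rho\|a\|-\max_\Theta V$. So $\Lambda_V$ is finite and smooth on $\operatorname{int}\Theta$. Its gradient and Hessian are the mean and covariance of $p_{V,\beta}$, so it is strictly convex there.

At a boundary point $\beta$, we use
$$
V^*(a)-a^\top\beta\le\max_{\beta'\in\Theta}a^\top(\beta'-\beta)-\min_\Theta V .
$$
The right side is bounded for $a$ within unit distance of an outward normal ray. That set has infinite volume, so $\Lambda_V(\beta)=\infty$. By Fatou's lemma, $\Lambda_V$ is lower semicontinuous. It therefore has a unique minimizer $s$, which is interior, and $p_{V,s}$ has mean zero.

Let $U(a)=V^*(a)-a^\top s$ and $a_0=\nabla V(s)$. Then $U$ is convex and Lipschitz, $U(a_0)=-V(s)$ and $U(0)=-\min_\Theta V$. Taking expectations under $p_{V,s}\propto e^{-U}$,
$$
U(0)\le\mathbb E\,U(a)\le U(a_0)+\mathbb E[\nabla U(a)^\top(a-a_0)]=U(a_0)+K .
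$$
The three steps are Jensen's inequality, convexity and integration by parts. ∎

**Proof of Lemma 2.** Translate so that $s=0$. With $I=\int e^{-V^*}$ and $I_n=\int e^{-(V-h_n)^*}$, the claim is
$$
\sum_n\big(1-e^{h_n(0)}I_n/I\big)\le K.\tag{7}
$$

We first prove a smooth version. Let the $h_n$ be smooth, include in $V$ an extra smooth, strongly convex term $h_0$ that is never deleted, and take conjugates over $\mathbb R^K$. Write $H=\nabla^2V$ and $H_n=\nabla^2h_n$. The gradients of $V$ and $V-h_n$ are diffeomorphisms of $\mathbb R^K$. Using them to change variables gives
$$
I=\int e^{V-\beta^\top\nabla V}\det H\,d\beta,\qquad
I_n=\int e^{V-\beta^\top\nabla V}\,e^{-(h_n-\beta^\top\nabla h_n)}\det(H-H_n)\,d\beta .
$$
Convexity gives $h_n(\beta)-\beta^\top\nabla h_n(\beta)\le h_n(0)$. The eigenvalues of $H^{-1}H_n$ lie in $[0,1]$, so $\det(H-H_n)\ge(1-\operatorname{tr}H^{-1}H_n)\det H$. Hence
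$$
I-e^{h_n(0)}I_n\le\int e^{V-\beta^\top\nabla V}\operatorname{tr}(H^{-1}H_n)\det H\,d\beta .
$$
Since $\sum_{n\ge1}\operatorname{tr}(H^{-1}H_n)\le K$, this proves (7) in the smooth case.

For the general case, let $\varphi_k$ be a smooth symmetric probability density supported in the ball of radius $1/k$. Apply the smooth case to
$$
h_n^k=h_n*\varphi_k,\qquad h_0^k=\big(k\operatorname{dist}(\cdot,\Theta)^2\big)*\varphi_k+\|\cdot\|^2/k .
$$
Let $W$ be $V$ or some $V-h_n$, and let $W_k$ be its approximation, including $h_0^k$. Then $W_k\to W$ uniformly on $\Theta$. By Jensen's inequality, $W_k\ge W+k\operatorname{dist}(\cdot,\Theta)^2$ everywhere.

Since $W\ge0$, the maximizers of $a^\top\beta-W_k(\beta)$ approach $\Theta$. So the conjugate of $W_k$ over $\mathbb R^K$ converges pointwise to $W^*$. Because $0\in\operatorname{int}\Theta$, these conjugates are bounded below by $\rho\|a\|$ minus a constant, for some $\rho>0$ and uniformly in $k$. Dominated convergence gives (7). ∎

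The next lemma describes how the Santaló point moves when a term is deleted.

**Lemma 4.** *Let $W$ and $h$ be convex and differentiable, and let $V=W+h$. Put $s=s(V)$, $s'=s(W)$, $g=\nabla h(s)$ and $\delta=\Lambda_V(s)-\Lambda_W(s)-h(s)$. Then $\delta\ge0$. If $\delta\le1/32$, we can write $s'=s+\sigma v$ with $\sigma\ge0$ so that the following hold.*

*a) If $h(\beta)\ge h(s)-\mu+(g+w)^\top(\beta-s)$ for all $\beta$, then $|w^\top v|\le16(\delta+\mu)$.*

*b) $\sigma/(1+\sigma)\le|g^\top v|+4\sqrt\delta$.*

*c) If $\sigma\le1/16$, then $h(s')-h(s)-g^\top(s'-s)\le\delta$.*

**Proof.** Call $(w,\mu)$ admissible if it satisfies the hypothesis of a). Admissible pairs have $\mu\ge0$ and form a convex set containing $(0,0)$. For such a pair,
$$
V^*(a)\le W^*(a-g-w)-h(s)+\mu+(g+w)^\top s .
$$
With $p=p_{V,s}$ and $q(a)=p_{W,s}(a-g)$, this reads
$$
p(a)\ge e^{-\delta-\mu}q(a-w).\tag{8}
$$
In particular $q\le e^\delta p$, and integrating gives $\delta\ge0$.

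Choose $v$ in the direction of $s'-s$, or in any direction if $s'=s$. Scale it so that $\zeta=a^\top v$ has variance one under $q$.

a) By (8), the total variation distance between $p$ and $q(\cdot-w)$ is at most $\delta+\mu$. That between $p$ and $q$ is at most $\delta$. So $q$ and $q(\cdot-w)$ are at distance at most $2\delta+\mu$.

Let $t=|w^\top v|$, and suppose first that $0<t\le1$. By Chebyshev's inequality, $\zeta$ lies in an interval of length 4 with $q$-probability at least $3/4$. At most $5/t$ intervals of length $t$ cover it, so one of them has probability at least $t/8$. Shifting $\zeta$ by $\pm t$ therefore changes the probability of some half-line by at least $t/8$. Thus $t\le16\delta+8\mu$.

If $t>1$, apply this to the admissible pair $(w/t,\mu/t)$. We get $1\le\frac12+8\mu/t$, so $t\le16\mu$.

b) Let $\tau$ be the standard deviation of $\zeta$ under $p$. By (F1), its density under $q$ is at most $e^\delta/\tau$. A density bounded by $M$ has variance at least $1/(12M^2)$, so $\tau\le\sqrt{12}\,e^\delta$. Since $\mathbb E_p\zeta=0$, the Cauchy–Schwarz inequality gives
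$$
|\mathbb E_q\zeta|=|\mathbb E_p[(q/p-1)\zeta]|\le\tau\sqrt{e^\delta-1}\le4\sqrt\delta .
$$
For $t\in[0,\sigma]$, put
$$
\psi(t)=\ln\mathbb E_qe^{t\zeta}=\Lambda_W(s+tv)-\Lambda_W(s)+t\,g^\top v .
$$
Then $\psi'(0)=\mathbb E_q\zeta$, $\psi''(0)=1$ and $\psi'(\sigma)=g^\top v$. Exponential tilting preserves log-concavity, so (F2) gives $|\psi'''|\le2(\psi'')^{3/2}$. Hence $(\psi'')^{-1/2}$ is 1-Lipschitz, and $\psi''(t)\ge(1+t)^{-2}$. Integration yields $g^\top v-\mathbb E_q\zeta\ge\sigma/(1+\sigma)$, which proves b).

c) The tangent plane of $h$ at $s'$ defines an admissible pair $(w,\mu)$. By a),
$$
h(s')-h(s)-g^\top(s'-s)=\sigma w^\top v-\mu\le16\sigma(\delta+\mu)-\mu\le\delta .\qquad∎
$$

### A.3 The minimax rate

**Proof of Lemma 3.** Dividing $F$, $Z$ and $l$ by $\ell$, we may assume $\ell=1$. Drop the index $n$, and write $s'=s_n$, $x=\hat x(Zs,b)$, $x'=\hat x(Zs',b)$ and $r=r(s)$.

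Flows lie in $[0,1]$, so $\|y-x\|_L^2\le l^\top y+l^\top x\le2$, and likewise for $x'$. Assumption 1 c) then gives $D(y,x')\le\frac12\|y-x'\|_L^2\le1$. As $f\ge0$ and $\delta\ge0$, the claim is immediate if $f(s)\ge1$ or $\delta\ge2^{-14}$. We may therefore assume
$$
r<1,\qquad\sqrt\delta<1/128 .
$$
Apply Lemma 4 with $h=\eta f$.

*Step 1: the estimate moves little.* For $\lambda\in(0,1]$, insert $x_\lambda=x+\lambda(y-x)$ into (3). This gives an admissible pair with
$$
w=-\lambda g,\qquad\mu=\eta\big(\lambda r+D(x_\lambda,x)\big)\le\eta(\lambda r+\lambda^2).
$$
Lemma 4 a) yields $|g^\top v|\le16(\delta/\lambda+\eta r+\eta\lambda)$. Take $\lambda=32\sqrt\delta$, or let $\lambda\downarrow0$ if $\delta=0$. Together with Lemma 4 b), this gives
$$
|g^\top v|\le\sqrt\delta+\frac r{64},\qquad
\frac\sigma{1+\sigma}\le5\sqrt\delta+\frac r{64}<\frac1{17}.\tag{9}
$$
Thus $\sigma<1/16$, and Lemma 4 c) gives
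$$
B:=f(s')-f(s)-\nabla f(s)^\top(s'-s)\le\delta/\eta .
$$

*Step 2: small slack.* Suppose $r\le128\sqrt\delta$. By (9), $|g^\top v|\le3\sqrt\delta$ and $\sigma\le8\sqrt\delta$. Therefore
$$
D(y,x')\le f(s')=f(s)+\sigma g^\top v/\eta+B\le f(s)+25{,}600\,\delta .
$$
The claim follows because $\delta\le1.001(1-e^{-\delta})$ in the present range.

*Step 3: large slack.* Suppose $r>128\sqrt\delta$, so that $B\le r^2/16$. By (3) and the optimality of $x'$,
$$
B=(Zs'+\nabla F(x'))^\top(x-x')+D(x,x')\ge D(x,x').
$$
Since $F_e''/l_e\le1$, we also have
$$
D(x,x')=\sum_e\int_{x'_e}^{x_e}\big(F_e'(u)-F_e'(x_e')\big)\,du
\ge\sum_e\frac{(F_e'(x_e)-F_e'(x_e'))^2}{2l_e}.
$$
By Cauchy–Schwarz, the last term in (1) is at most $\sqrt{2B}\,\|y-x\|_L\le2\sqrt B$. Hence
$$
D(y,x')\le D(y,x)+B+2\sqrt B\le D(y,x)+r=f(s).\qquad∎
$$

**Proof of Theorem 1.** Draw $N+1$ trips and put $V=(\eta/\ell)\sum_{n=1}^{N+1}f_n$. Sum Lemma 3 over $n$, then apply Lemmas 2 and 1. For every fixed $\beta\in\Theta$,
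$$
\sum_nD\big(y^n,\hat x(Z^ns_n,b^n)\big)\le\sum_nf_n(\beta)+(1{,}024+26{,}000)K\ell .
$$
Each $s_n$ is the estimator (5) computed from the other $N$ trips. So each term on the left has expectation $\mathbb E\,RV_F(\hat\beta)$. By (4), $\mathbb Ef_n(\beta)=RV_F(\beta)+\mathbb E\,r(\beta)$, which proves the first claim. For the second, take $\beta=\beta_0$ and use $r(\beta_0)=0$. ∎

**Proof of Theorem 2.** We use Assouad's method (Tsybakov, 2009, Chapter 2). Take two parallel links of length $\ell$, and let $\Theta=[1/8,7/8]^K$. A trip has a uniformly drawn type $k\in\{1,\dots,K\}$ and link costs $\ell\beta_k$ and $2\ell\beta_k$. Its flows are $(1\pm\beta_k)/2$.

Put $\Delta=\frac14\min\{1,\sqrt{K/N}\}$, and draw $\beta_0$ uniformly from $\{\frac12\pm\Delta\}^K$. Each of these instances is regular.

Changing one coordinate of $\beta_0$ moves the flows of that type by $\Delta$, and the flow on the first link stays in $[5/8,7/8]$. The Kullback–Leibler divergence between the two sample distributions is at most $(N/K)(64/7)\Delta^2\le4/7$. By Pinsker's inequality, their total variation distance is below $0.54$.

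The squared errors of any prediction against two values at distance $\Delta$ sum to at least $\Delta^2/2$. So the mean squared error for each type and link, averaged over $\beta_0$, is at least $0.46\Delta^2/4$. Each link has weight $\ell/2$, and $0.46/64>1/150$. ∎

### A.4 Alternative estimators

In both examples we use the following observation. Consider two parallel roads of length one whose costs differ by $d\in(-1,1)$ in favor of the first. Their flows are $(1\pm d)/2$. We code the choice by $\xi=1$ for the first road and $\xi=-1$ for the second, so that $\mathbb E\xi=d$.

**Proof of Theorem 3 a).** Place two such pairs in series. Each road in the first pair is one link, and each road in the second is split into $m$ equal links. The roads in pair $i$ have total attributes $z_i$ and $2z_i$, spread evenly over their links, with $z_1=m^{-1/2}$ and $z_2=1$. Take $\Theta=[1/4,3/4]$ and $\beta_0=1/2$. All links are active throughout $\Theta$, and the instance is regular.

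Let $w_i$ equal $1$ on the first road of pair $i$, $-1$ on the second, and $0$ elsewhere. Then
$$
\hat P=\frac{w_1w_1^\top}2+\frac{w_2w_2^\top}{2m},\qquad
w_i^\top Z=-z_i,\qquad w_i^\top Ly=\xi_i .
$$
Thus $Z^\top\hat PZ=1/m$. By (6), $\Phi_N$ is constant on $\Theta$, with value $\mathbb E_N[\sqrt m\,\xi_1+\xi_2]/2$. With probability tending to one, this value lies in $\Theta$ and equals $\tilde\beta$.

Markovian routes make $\xi_1$ and $\xi_2$ independent, with means $z_1/2$ and $z_2/2$. Hence $\sqrt N(\tilde\beta-\beta_0)$ is asymptotically normal with mean zero and variance $(m+\frac12)/4$. Since $\mathcal E(\beta)=(1+1/m)(\beta-\beta_0)^2/4$, Fatou's lemma gives
$$
\liminf_NN\,\mathbb E\,\mathcal E(\tilde\beta)\ge\frac{m+1}{16}=\frac{|\mathcal L|\,\ell}{64}.\qquad∎
$$

**Proof of Theorem 3 b).** Write $\beta=(u,t)\in\mathbb R^2\times\mathbb R$. Let $\beta_0=(0,0,\frac12)$, and let $\Theta$ be the closed ball of radius $1/4$ about $\beta_0$. The network consists of four bundles of parallel unit links in series. We specify only cost differences within bundles. Adding a large multiple of $t$ to every link makes all costs positive on $\Theta$.

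*Step 1: the first three bundles.* A trip has a type $j$ drawn uniformly from $\{1,\dots,N^3\}$. Let $Q_j$ rotate the first two coordinates by an angle $\alpha_j$ and fix the third. The first three bundles have two links each, and their cost differences are the coordinates of $Q_j^\top\beta$. Collect the three choices in $\xi\in\{\pm1\}^3$. On $\Theta$, these bundles contribute to $RV_N$ a constant plus
$$
\tfrac12\|\beta-\bar\beta\|^2,\qquad\text{where }\bar\beta=(\bar u,\bar t)=\mathbb E_N[Q_j\xi].
$$

An *outcome* $\omega$ lists the types and the vectors $\xi$ of the $N$ trips. Let $S_\omega$ be its set of types. Call $\omega$ *good* if its types are distinct and $\|\bar\beta_\omega-\beta_0\|<1/4$. Since $\mathbb E\|\bar\beta-\beta_0\|^2\le3/N$, the outcome fails to be good with probability at most $48/N+1/(2N)$.

Choose the angles so that, among outcomes with distinct types, each $\bar u_\omega$ is nonzero, and $\bar u_\omega$ and $\bar u_{\omega'}$ are not parallel when $S_\omega\ne S_{\omega'}$. Almost every choice works. Indeed, if $j\in S_\omega\setminus S_{\omega'}$, varying $\alpha_j$ moves $\bar u_\omega$ around a circle and leaves $\bar u_{\omega'}$ fixed. From now on, all outcomes are good.

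*Step 2: points in convex position.* Choose $\rho>0$ so small that no $\bar\beta_\omega$ lies in the cone $\{\|u\|\le\rho t\}$. Let $\beta_\omega=(u_\omega,t_\omega)$ be the projection of $\bar\beta_\omega$ onto this cone. The cone contains $\beta_0$, so $\beta_\omega\in\operatorname{int}\Theta$. Moreover, $\|u_\omega\|=\rho t_\omega$, and $u_\omega$ is a positive multiple of $\bar u_\omega$. Define
$$
\lambda_\omega(\beta)=\frac{\bar u_\omega^\top u}{\|\bar u_\omega\|}-\rho t .
$$
Then $\beta_\omega$ is also the projection of $\bar\beta_\omega$ onto the tangent half-space $\{\lambda_\omega\le0\}$.

We have $\lambda_{\omega'}(\beta_\omega)\le0$ for all pairs of outcomes, strictly if $S_\omega\ne S_{\omega'}$. Choose $\epsilon\in(0,\rho)$ such that $\lambda_{\omega'}(\beta_\omega)+\epsilon t_\omega<0$ for all pairs of the latter kind. Put
$$
\mu_{j,\omega'}(\beta)=\lambda_{\omega'}(\beta)+\epsilon t\,1\{j\notin S_{\omega'}\}.
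$$
For all $\omega$ and $\omega'$, these linear functions satisfy
$$
\mu_{j,\omega'}(\beta_0)<0\ \ \text{for all }j,\qquad
\mu_{j,\omega'}(\beta_\omega)\le0\ \ \text{for }j\in S_\omega,\qquad
\mu_{j,\omega}(\beta_\omega)>0\ \ \text{for }j\notin S_\omega.\tag{10}
$$

*Step 3: the fourth bundle.* This bundle has a default link and one link for each of the at most $(8N^3)^N$ good outcomes. For type $j$, the cost of the default minus the cost of link $\omega'$ is $M\mu_{j,\omega'}(\beta)$, where $M$ is large.

The default carries all the flow if every such difference is at most $-1$. It carries none if some difference is at least $1$. By (10), for large $M$ it carries all the flow in a neighborhood of $\beta_0$, so every observed trip uses it. The first three bundles identify $\beta_0$ and give $Z^\top\hat PZ\succeq I/2$ on $\Theta$. The instance is therefore regular.

*Step 4: the minimizers of $RV_N$.* Given outcome $\omega$, the criterion is, up to a constant,
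$$
\tfrac12\|\beta-\bar\beta_\omega\|^2+R_M(\beta),
$$
where $R_M\ge0$ comes from the fourth bundle. By (10), at each fixed point of the segment $[\beta_0,\beta_\omega)$ we have $R_M=0$ for large $M$. The limit superior of the minimum, as $M\to\infty$, is thus at most $\frac12\|\beta_\omega-\bar\beta_\omega\|^2<1$.

On the other hand, $R_M\ge1$ wherever $\lambda_\omega\ge1/M$. So every limit point of minimizers lies in $\{\lambda_\omega\le0\}$. By the projection property it equals $\beta_\omega$, and $R_M$ at the minimizers tends to zero.

There are finitely many outcomes, so we can fix one $M$ such that, for every good $\omega$, every minimizer $\beta^*$ of $RV_N$ has three properties:

- It is interior to $\Theta$.
- $R_M(\beta^*)<1/N$, so the default has positive flow for every sampled type.
- $M\mu_{j,\omega}(\beta^*)\ge1$ for $j\notin S_\omega$, so the default has zero flow for every other type.

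The last property gives $\mathcal E(\beta^*)\ge\frac12(1-N^{-2})\ge\ell/10$.

*Step 5: the estimators coincide.* Near $\beta^*$, all sampled routes use only active links. By (4), $RV_N=2\,\mathbb E_Nf$ there. So $\beta^*$ is a local minimizer of $\mathbb E_Nf$, and the first three bundles make this function strictly convex on $\Theta$. Hence $\beta^*$ is the unique Fenchel–Young estimate, and therefore also the unique direct-RV estimate.

Its first-order condition is $\mathbb E_N[Z^\top(y-\hat x)]=0$. For every sampled trip, $y-\hat x$ is a circulation on active links, so $\hat P(y-\hat x)=y-\hat x$. By (6), $\beta^*$ is a fixed point of $\Phi_N$. As the unique minimizer of $RV_N$, it is the microPURC estimate. ∎

### A.5 The flow on a single link

We use the following result of Carstensen (1983), also proved by Mulmuley and Shah (2001).

> There is $c_1>0$ such that, for all large $m_0$, some acyclic directed graph $G$ with at most $m_0$ links, source $a$, sink $z$ and link weights $u_e+tv_e$ has a shortest $a$–$z$ distance with at least $2^{c_1\log^2m_0}$ linear pieces as a function of $t$.

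**Proof of Theorem 4.** Take $m_0=\lfloor\sqrt m\rfloor$, and delete the parts of $G$ that lie on no $a$–$z$ path. Put $J=\lfloor(c_1/3)\log^2m_0\rfloor$ and $\kappa=1/(J+1)$. For large $m$, we have $J\ge20$.

*Step 1: encoding bits in shortest paths.* Pick a value of $t$ inside each linear piece. After a small generic change in the $u_e$, the shortest path at each of these values is unique. The paths have different slopes, so we obtain $M>4^J$ distinct paths.

Draw independent uniform subsets $E_1,\dots,E_J$ of the links of $G$. Assign to each path $\pi$ the pattern $(|\pi\cap E_j|\bmod2)_{j\le J}$. Distinct nonzero binary vectors are pairwise linearly independent over $\mathbb F_2$, so the patterns of the $M$ paths are uniform and pairwise independent. By Chebyshev's inequality, a given pattern is missed with probability at most $2^J/M$.

Since $4^J<M$, we can fix the sets so that no pattern is missed. For each $\chi\in\{0,1\}^J$, fix a value $t(\chi)$ whose unique shortest path has pattern $\chi$.

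*Step 2: the network.* There are $J$ stages. Stage $i$ has an entry node $o_i$ and a two-layer copy of $G$, with nodes $(v,\alpha)_i$ for $\alpha\in\{0,1\}$. Each link $v\to v'$ of $G$ has the four copies $(v,\alpha)_i\to(v',\alpha')_i$. Add an origin $o$, a destination $d=o_{J+1}$, and two nodes $p_0$ and $p_1$.

The following *control links* have length one and are assigned target flows $x_e^*$.

| Control link | Target flow |
|---|---|
| $o\to o_1$ | $2\kappa$ |
| $o\to o_i$, for $2\le i\le J$ | $\kappa$ |
| $o_i\to(a,0)_i$ and $o_i\to(a,1)_i$ | $\kappa$ each |
| $(z,0)_i\to o_{i+1}$ | $\kappa$ |

Finally, add the *exit links* $(a,\alpha)_i\to p_\alpha$ and $p_\alpha\to d$. Let $e^*$ be $p_0\to d$. Copies and exit links have length $\tau^2$, where $\tau>0$ will be small. The network is acyclic and has $O(Jm_0)=o(m)$ links.

Trips from $o$ to $d$ have a uniformly drawn type $(k,j)\in\{2,\dots,K\}\times\{1,\dots,J\}$. For that type, control links cost $-x_e^*\beta_1$ and exit links cost zero. The copy of $e$ from layer $\alpha$ to layer $\alpha'$ costs
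$$
\tau\Big(u_e\beta_1+v_e\beta_k+\beta_1\,1\big\{\alpha'-\alpha\not\equiv1\{e\in E_j\}\ (\mathrm{mod}\ 2)\big\}\Big).
$$
The instances are indexed by patterns $\chi^2,\dots,\chi^K$, with parameter
$$
\beta_0=\big(1,t(\chi^2),\dots,t(\chi^K)\big).
$$
To make costs positive, add to each link $\beta_1$ times the increase along it of a node potential that grows steeply in a topological order. This changes no optimal flow.

*Step 3: the optimal flows.* Fix an instance and a type $(k,j)$. Up to a constant, the traveler minimizes
$$
\tfrac12\sum_{e\text{ control}}(x_e-x_e^*)^2+\tau S(x)+O(\tau^2),
$$
where $\tau S(x)$ is the linear cost of the copies and the remainder is uniform on $X_b$. The targets are feasible. Comparing with any flow that meets them shows that, as $\tau\to0$, every limit point of the optimal flows meets the targets and minimizes $S$ among such flows.

Under the targets, each stage sends mass $\kappa$ through its copy of $G$ to $(z,0)_i$. The remaining mass $\kappa$ takes the exits. There is exactly one cheapest way through the copy. It follows the unique shortest path at $t(\chi^k)$ and changes layer exactly on $E_j$. As it ends in layer $0$, it starts in layer $\chi_j^k$. The other mass therefore exits from layer $1-\chi_j^k$.

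So the optimal flows converge to a flow $\bar x$ that gives weight $\kappa$ to each of the following $J+1$ routes:

- the $J$ *short routes* $o\to o_i\to(a,1-\chi_j^k)_i\to p_{1-\chi_j^k}\to d$;
- one *long route*, which enters at $o_1$ and passes through the copy of $G$ in every stage.

Fix $\tau$ so small that, for every type and instance, $x_{0,e}>(1-\kappa)\bar x_e$ on the support of $\bar x$.

*Step 4: regularity.* Add two parallel unit links from $d$ to a new node $d'$. With probability $1/(100KJ)$, a trip is *auxiliary*. It then goes from $d$ to $d'$ and has costs $\beta_1$ and $\beta_1+\tau\beta_k$ on these links, with $k$ uniform on $\{1,\dots,K\}$, and cost $\beta_1$ elsewhere. We take $\tau$ in Step 3 small enough that both links are active and have positive costs. Auxiliary trips then give uniqueness of $\beta_0$ and the rank condition.

For a given $j$, the points $(\beta_1,\beta_k)$ near which the active set is constant form an open dense set. To see density, take a point with the largest number of active links in a given open set, and use continuity of the flow. We can therefore move the common first coordinate and the numbers $t(\chi)$ slightly, so that all active sets are locally constant and the strict inequalities of Step 3 persist.

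Let $\Theta$ be a box containing all the resulting parameters in its interior, and let $\ell$ be the length of the longest route.

*Step 5: the route distribution.* By Step 3, $x_0=(1-\kappa)\bar x+\kappa x'$ for some unit flow $x'$. As the network is acyclic, $x'$ is a mixture of routes. For a trip from $o$ to $d$, draw the route as follows:

- With probability $(1-\kappa)^2$, take a uniformly chosen short route. Call such a trip *ordinary*.
- With probability $(1-\kappa)\kappa$, take the long route.
- With probability $\kappa$, draw from a decomposition of $x'$ that is fixed as a function of $(j,\chi^k)$.

Condition (2) holds, so the instances are regular. An ordinary trip of type $(k,j)$ depends on the instance only through the bit $\chi_j^k$. Any other trip of that type depends on it only through $\chi^k$.

The flow on $e^*$ is at most $\kappa$ if $\chi_j^k=0$, and at least $(1-\kappa)^2$ if $\chi_j^k=1$. The gap is at least $1-3\kappa\ge6/7$.

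*Step 6: the lower bound.* Draw all bits independently and uniformly, and consider a new trip of type $(k,j)$. Let $\mathcal G$ be the event that the sample contains no trip of type $(k,j)$, no non-ordinary trip with first index $k$, and no auxiliary trip. This event is independent of the bits. If $N\le(K-1)J/7$, then
$$
\Pr(\mathcal G^c)\le\frac N{(K-1)J}+\frac{2\kappa N}{K-1}+\frac N{100KJ}<\frac12 .
$$

Given $\mathcal G$, the sample and all other bits, the bit $\chi_j^k$ is still uniform. Any prediction of the flow on $e^*$ then has conditional mean squared error at least $(3/7)^2$. The new trip goes from $o$ to $d$ with probability at least $0.99$. The error averaged over instances is therefore at least
$$
0.99\cdot\frac12\cdot\frac9{49}>\frac1{12}.
$$
Finally, $(K-1)J/7\ge cK\log^2m$ for an absolute constant $c>0$. ∎
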